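\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{informal}{Theorem}
\newcommand{\pld}{\operatorname{PLD}}
\newcommand{\Nat}{\operatorname{Nat}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{Total Ordering is Forced by Rescaling: Short Proofs on\\
Free Natural Filters and the Cost of Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the natural privacy filter, which answers adaptively chosen queries while their exact composed privacy cost stays within a budget. Regehr, Hu, Leeman, Manurangsi, Tholoniat and L\'ecuyer proved that, degenerate queries aside, this filter honours every budget exactly when the compositions of the allowed queries are totally ordered. We give a short proof of their theorem. If an analyst could not exploit two incomparable queries, the difference of their hockey-stick curves would be proportional to a rescaled copy of itself. This is impossible for a nonzero bounded function that tends to zero at the origin. The proof also settles the degenerate case and uses the optimal number of rounds. Finally, we give a one-page proof of the same authors' bound on how badly the filter can fail, with constants in place of logarithms: the natural $(\eps,\delta)$-DP filter is $(4(\eps+1),12\delta)$-DP for any number of queries.
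\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS06} limits what a computation reveals about any one record, and its guarantees can be accumulated over many computations. When the privacy cost of each query is fixed beforehand, this accounting can be done without loss, using privacy loss distributions (PLDs) \cite{SMM19} or the equivalent tradeoff and hockey-stick curves \cite{DRS22,ZDW22}.

An analyst may, however, decide how much to spend on a query after seeing earlier answers. Rogers et al.\ \cite{RRUV16} introduced \emph{privacy filters} to police such fully adaptive interactions. For pure DP \cite{RRUV16}, R\'enyi DP \cite{FZ21,Lec21} and Gaussian DP \cite{ST22,KTH23}, it is valid to compose the realized costs as though they had been fixed in advance, and to stop before the budget is exceeded. The \emph{natural filter} applies this recipe to entire PLDs.

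Regehr et al.\ \cite{RHL26} and, independently, Tran et al.\ \cite{TKRH26} found that the natural filter can exceed its budget, and traced the failure to incomparable privacy costs. The necessity result of Tran et al.\ assumes a query whose tradeoff curve has a differentiable, non-affine piece, so it does not cover finitely supported queries. The main theorem of Regehr et al.\ needs only non-degeneracy. Its proof, the only one we know at this generality, passes through a Bellman equation, a structure theorem for the crossing points of two convex curves, and a third-order linear recurrence.

Our contributions are as follows.
\begin{itemize}
\item In \S\ref{sec:char}, we give a short proof of the total-ordering theorem \cite[Theorem~16]{RHL26} and extend it to degenerate queries. All of the difficulty lies in one lemma about a function of one variable, proved in three elementary steps in \S\ref{sec:rescale}.
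\item In \S\ref{sec:upper}, which is independent of the above, we give a short proof of the upper bound for the natural $(\eps,\delta)$-DP filter \cite[Theorem~17]{RHL26}. The proof needs no symmetry, and it reduces the logarithmic blow-up to a constant, as asked for in the conclusion of that paper.
\end{itemize}

We also correct an off-by-one slip. The finite-horizon form of the total-ordering theorem is printed in \cite{RHL26} with an attack of $2k-3$ rounds, whereas the argument given there yields $2k-2$. We prove the theorem with $2k-2$, and show in Appendix~\ref{app:sharp} that $2k-3$ is false for every finite $k\ge2$. The statement for unboundedly many rounds is unaffected.

\section{Overview of Results and Techniques}

We first describe the arguments informally and indicate which parts are inherited. Definitions follow in \S\ref{sec:prelim}.

\subsection{Incomparable Queries Can Be Exploited}

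\begin{informal}[Informal, see Theorem~\ref{thm:main}]
The natural filter honours every budget if and only if the compositions of the allowed queries are totally ordered or every allowed query is degenerate.
\end{informal}

Sufficiency follows by induction and monotone convergence, as in \cite{RHL26}. For necessity we use the attack of \cite{RHL26,TKRH26}: run a query $A$, then continue with whichever of $L_1,L_2$ is more damaging given the answer. Let $d$ be the difference of the hockey-stick curves of $L_1$ and $L_2$. A direct calculation, with no need for the Bellman equation, shows that the attack fails only if $d(x)d(rx)\ge0$ for all $x$ whenever $r$ is a quotient of two possible likelihood ratios of $A$. This is the absence of a ``link'' in the terminology of \cite[\S9]{RHL26}.

As in that work, convexity then shows that $d$ bends between consecutive zeros and changes sign at each zero. From there, Regehr et al.\ classify closed sets invariant under dilations, determine the zeros and both supports explicitly, derive a recurrence for the heights of the two curves, and factor its characteristic polynomial. Our new step replaces all of this with a comparison of $d(x)$ and $d(rx)$. These are zigzags with the same zeros and the same corners, one corner between each two zeros. Hence $d(rx)=c\,d(x)$, which is at once contradictory for $r\neq1$.

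\subsection{How Much Does Adaptivity Cost?}

\begin{informal}[Informal, see Theorem~\ref{thm:upper}]
The natural $(\eps,\delta)$-DP filter is $(4(\eps+1),12\delta)$-DP.
\end{informal}

The analysis in \cite[\S8]{RHL26} splits the privacy loss into logarithmically many scales and simulates each by randomized response. We truncate the loss once and track two scalars that multiply under composition. Full adaptivity costs nothing for such scalars.

\section{Preliminaries}\label{sec:prelim}

We work in the model of \cite{RHL26}, with a fixed pair of datasets $D_1,D_2$. If a mechanism $M$ has output laws $P,Q$ on them, its \emph{privacy loss} is $Z=\log\frac{dP}{dQ}$, taken to be $\infty$ on the part of $P$ singular to $Q$. The law of $Z$ under $P$ is $\pld(M)$. Every PLD lives on $(-\infty,\infty]$ and satisfies $\E e^{-Z}\le1$. We write $\oplus$ for convolution, $\Id$ for the point mass at $0$, and $\supp L$ for the set of finite points in the support of $L$. A PLD is \emph{degenerate} if $|\supp L|\le1$.

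The \emph{hockey-stick curve} of $L=\pld(M)$, written $h_L$ or $h_M$, is
\begin{equation}\label{eq:hs}
h_L(x):=\sup_E\,\{P(E)-xQ(E)\}=\E_{Z\sim L}(1-xe^{-Z})_+,\qquad x\ge0.
\end{equation}
It is convex and $1$-Lipschitz, with $(1-x)_+\le h_L(x)\le1$. By the last expression, it is affine on every interval that misses $\{e^z:z\in\supp L\}$. We write $\preceq$ for the Blackwell (post-processing) order and $R_{\eps,\delta}$ for the PLD of $(\eps,\delta)$-randomized response, and we use three standard facts.

\begin{proposition}\label{prop:facts}
\leavevmode
\begin{enumerate}[(a)]
\item \textup{\cite{Bla53}} $L\preceq L'$ if and only if $h_L\le h_{L'}$ pointwise.
\item \textup{\cite[Lemma~9]{ZDW22}} The hockey-stick curves are exactly the convex non-increasing $h$ with $h(0)=h(0+)=1$ and $h(x)\ge(1-x)_+$. In particular, the maximum of two of them is another.
\item \textup{\cite{KOV15}} $\pld(M)\preceq R_{\eps,\delta}$ if and only if $h_M(e^\eps)\le\delta$ holds for both orderings of $D_1,D_2$.
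\end{enumerate}
\end{proposition}

Let $M_1\otimes M_2$ run $M_1$, with output $Y$ and loss $Z$, and then $M_2(\cdot\,;Y)$. Losses add, so conditioning on $Y\sim M_1(D_1)$ in \eqref{eq:hs} gives
\begin{equation}\label{eq:comp}
h_{M_1\otimes M_2}(x)=\E\,h_{M_2(\cdot;Y)}(xe^{-Z}).
\end{equation}
In particular $h_{A\oplus L}(x)=\E_{Z\sim A}h_L(xe^{-Z})\ge h_A(x)$, so $A\preceq A\oplus L$.

Throughout, $\cL$ is a family of PLDs containing $\Id$, which models a skipped or refused query. We write $\cL^{<k}$ for the set of convolutions of fewer than $k$ members of $\cL$, repetitions allowed.

\begin{definition}
Let $k\in\mathbb Z^+\cup\{\infty\}$. A \emph{branch} of a $k$-round adaptive composition $M$ is the sequence of PLDs $L_t=\pld(M_t(\cdot\,;y_1,\dots,y_{t-1}))$ determined by a sequence of outputs. The natural filter $\Nat^k_{\cL,B}$ with budget PLD $B$ \emph{accepts} $M$ if every branch has $L_t\in\cL$ and $L_1\oplus\dots\oplus L_t\preceq B$ for all $t$. It is \emph{free}, written $\pld(\Nat^k_{\cL,B})\preceq B$, if $\pld(M)\preceq B$ for every accepted $M$.
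\end{definition}

An event about an infinite transcript can be approximated in $(P+Q)$-measure by events about finitely many rounds. By \eqref{eq:hs}, it therefore suffices to prove upper bounds on $h_M$ for finitely many rounds.

\section{When the Natural Filter is Free}\label{sec:char}

\begin{theorem}\label{thm:main}
Let $k\in\mathbb Z^+\cup\{\infty\}$.
\begin{enumerate}[(i)]
\item If $\cL^{<k}$ is totally ordered, or if every member of $\cL$ is degenerate, then $\pld(\Nat^k_{\cL,B})\preceq B$ for every $B$.
\item Otherwise, $\pld(\Nat^{2k-2}_{\cL,B})\npreceq B$ for some $B$.
\end{enumerate}
\end{theorem}

The converse in \cite{RHL26} assumes two incomparable non-degenerate members of $\cL^{<k}$. That is a special case of (ii), since convolutions of degenerate PLDs are degenerate. We begin with the easy direction.

\begin{lemma}\label{lem:exchange}
Suppose that for all $A\in\cL$, all non-empty $\cC\subseteq\cL^{<k}$ and all $x>0$,
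\begin{equation}\label{eq:exchange}
\E_{Z\sim A}\sup_{C\in\cC}h_C(xe^{-Z})=\sup_{C\in\cC}\E_{Z\sim A}h_C(xe^{-Z}).
\end{equation}
Then $\Nat^k_{\cL,B}$ is free for every $B$.
\end{lemma}

\begin{proof}
We show by induction on finite $n\le k$ that an $n$-round composition $M$ of queries from $\cL$ has $h_M\le\sup h_{L_1\oplus\dots\oplus L_n}$, the supremum being over its branches. This is trivial for $n=1$. For $n>1$, let $A$ be the PLD of the first query and let $\cC$ collect $L_2\oplus\dots\oplus L_n$ over all branches. By \eqref{eq:comp} and induction, $h_M(x)$ is at most the left side of \eqref{eq:exchange}. The right side is $\sup_{C\in\cC}h_{A\oplus C}(x)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We verify \eqref{eq:exchange}. It is immediate for degenerate $A$, because $Z$ takes at most one finite value and every $h_C(0)$ equals $1$. If $\cC$ is totally ordered, choose $C_1,C_2,\ldots\in\cC$ with $\sup_jh_{C_j}=\sup_{C\in\cC}h_C$ at all rationals, and hence everywhere, since the curves are $1$-Lipschitz. Replace $C_j$ by the largest of $C_1,\dots,C_j$ and apply monotone convergence.
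\end{proof}

The other direction rests on the following lemma, proved in \S\ref{sec:rescale}. Given $d:(0,\infty)\to\mathbb R$, call a number $r>0$ \emph{safe} if $d(x)\,d(rx)\ge0$ for all $x>0$.

\begin{lemma}[Rescaling]\label{lem:rescale}
Let $d:(0,\infty)\to\mathbb R$ be bounded and continuous, with $d(0+)=0$, and suppose that $d$ takes both positive and negative values. Let $S_1,S_2$ be closed subsets of $(0,\infty)$ such that $d$ is concave on every interval missing $S_1$ and convex on every interval missing $S_2$. If $s'/s$ is safe whenever $s,s'$ lie in the same $S_i$, then $1$ is the only safe number.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $L_1,L_2\in\cL^{<k}$ be incomparable, so that $k\ge2$ and $d:=h_{L_1}-h_{L_2}$ takes both signs. Suppose that $\Nat^{2k-2}_{\cL,B}$ is free for every $B$.

Fix $A\in\cL^{<k}$ and $x>0$, and define $B$ by $h_B=\max\{h_{A\oplus L_1},h_{A\oplus L_2}\}$. Let $M$ run the queries making up $A$ and compute the loss $Z$ of their outputs. If $W:=d(xe^{-Z})\ge0$, it then runs the queries making up $L_1$, and otherwise those making up $L_2$. This takes at most $2k-2$ rounds, and each branch composes to $A\oplus L_1$ or $A\oplus L_2$, so $M$ is accepted. By \eqref{eq:comp}, subtracting $h_{A\oplus L_2}(x)$ from both curves,
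\[
0\ \ge\ h_M(x)-h_B(x)\ =\ \E[W_+]-(\E W)_+\ =\ \min\{\E[W_+],\,\E[(-W)_+]\}.
\]
Thus $W\ge0$ almost surely or $W\le0$ almost surely. By continuity, $d(xe^{-z})\,d(xe^{-z'})\ge0$ for all $z,z'\in\supp A$. As $x$ was arbitrary, every such $e^{z-z'}$ is safe.

Taking $A=L_1$ and $A=L_2$ shows that Lemma~\ref{lem:rescale} applies with $S_i=\{e^z:z\in\supp L_i\}$. Taking a non-degenerate $A\in\cL$ gives a safe number other than $1$, a contradiction.
\end{proof}

\section{A Constant Bound for the Natural $(\eps,\delta)$-DP Filter}\label{sec:upper}

For symmetric queries, Regehr et al.\ prove a guarantee of $(\chi(\eps+1),\chi\delta)$-DP with $\chi=O\big((\log k+\log(1+1/\eps))\log(1/\delta)\big)$. We show that $\chi=12$ works for all queries.

\begin{theorem}\label{thm:upper}
For every $\cL$, $k\in\mathbb Z^+\cup\{\infty\}$, $\eps>0$ and $\delta\in(0,1/4)$, every $M$ accepted by $\Nat^k_{\cL,R_{\eps,\delta}}$ satisfies $\pld(M)\preceq R_{4(\eps+1),\,\min\{1,12\delta\}}$.
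\end{theorem}

\paragraph{Proof Overview.}
We bound a truncated exponential moment on each fixed branch by the first-passage argument of Hoffmann-J{\o}rgensen \cite{HJ74}. We then transfer the bound to the adaptive interaction with the product martingale familiar from decoupling \cite{dlP99} and from R\'enyi-type filters \cite{FZ21,WRRW23}.

\medskip
Set $a:=\eps+1$ and define $\lambda>0$ by $e^{3a\lambda}=1/(4\delta)$. For $z\le2a$ let $\phi(z):=1$ and $\psi(z):=e^{\lambda z}$, and let both functions vanish for $z>2a$.

\begin{lemma}\label{lem:branch}
If $h_{L_1\oplus\dots\oplus L_n}(e^\eps)\le\delta$, then
$\prod_t\int\phi\,dL_t\ge1-4\delta$ and $\prod_t\int\psi\,dL_t\le2e^{a\lambda}$.
\end{lemma}

\begin{proof}
Let $Z_t\sim L_t$ be independent, let $X_t:=Z_1+\dots+Z_t$, and let $\tau$ be the first $t$ with $X_t>a$ (or $\infty$ if there is none). Since $\E[e^{-X_n}\mid Z_1,\dots,Z_t]\le e^{-X_t}$,
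\[
\delta\ge\E\big[\mathbf 1\{\tau\le n\}(1-e^{\eps-X_n})\big]\ge(1-e^{-1})\Pr[\tau\le n].
\]
Hence $\Pr[\tau\le n]\le2\delta$.

Let $F_t$ be the event that $t$ is the last index with $Z_t>2a$. It is independent of $\{X_{t-1}\ge-a\}$, which has probability at least $1-e^{-a}\ge1/2$ by Markov's inequality for $e^{-X_{t-1}}$. Together these two events force $\tau\le n$. The $F_t$ are disjoint, so $\sum_t\Pr[F_t]\le4\delta$, which is the first claim.

We prove the second claim by induction on $n$, the case $n=0$ being trivial. If $\tau>n$, then $\prod_j\psi(Z_j)\le e^{a\lambda}$. If $\tau=t$, then $\prod_{j\le t}\psi(Z_j)\le e^{a\lambda}e^{2a\lambda}$. The remaining factors are independent of $Z_1,\dots,Z_t$, and their product has mean at most $2e^{a\lambda}$ by induction, as $L_{t+1}\oplus\dots\oplus L_n\preceq L_1\oplus\dots\oplus L_n$. Therefore
\[
\E\prod_j\psi(Z_j)\le e^{a\lambda}+2\delta\cdot e^{3a\lambda}\cdot2e^{a\lambda}=2e^{a\lambda}.\qedhere
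\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $k$ is finite. Run $M$ on $D_1$. Let $Z_t$ now be the loss in round $t$, whose law given the past is $L_t$. Lemma~\ref{lem:branch} applies to every branch. For $f\in\{\phi,\psi\}$, the integrals $\int f\,dL_t$ are thus positive and finite, and by successive conditioning
\[
\E\left[\frac{\prod_tf(Z_t)}{\prod_t\int f\,dL_t}\right]=1.
\]
The lemma's bounds on the denominator give $\E\prod_t\phi(Z_t)\ge1-4\delta$ and $\E\prod_t\psi(Z_t)\le2e^{a\lambda}$. By \eqref{eq:hs} and Markov's inequality,
\begin{align*}
h_M(e^{4a})\le\Pr\Big[\sum_tZ_t>4a\Big]
&\le\Pr\Big[\max_tZ_t>2a\Big]+e^{-4a\lambda}\,\E\prod_t\psi(Z_t)\\
&\le4\delta+2e^{-3a\lambda}=12\delta.
\end{align*}
By Proposition~\ref{prop:facts}(c), the budget condition on each branch is unchanged when $D_1$ and $D_2$ are swapped. The same bound therefore holds in the other order, and Proposition~\ref{prop:facts}(c) completes the proof.
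\end{proof}

\section{Proof of the Rescaling Lemma}\label{sec:rescale}

\begin{proof}[Proof of Lemma~\ref{lem:rescale}]
Call the components of $\{d>0\}$ \emph{hills} and those of $\{d<0\}$ \emph{valleys}. Each is a proper open subinterval of $(0,\infty)$. The hypotheses are symmetric under $(d,S_1,S_2)\mapsto(-d,S_2,S_1)$, which exchanges hills and valleys.

\medskip\noindent\textbf{Step 1: Every hill meets $S_2$, and $d\ge0$ near each point of $S_2$.}
If a hill $(u,v)$ missed $S_2$, then $d$ would be positive and convex on it with $d(u+)=0$, so $d(x)/(x-u)$ would be positive and non-decreasing. This contradicts $d(v)=0$ if $v<\infty$, and boundedness if $v=\infty$. Now fix $s\in S_2$ in a hill. For any $s'\in S_2$, the number $s'/s$ is safe and $d>0$ near $s$, so $d\ge0$ near $s'$. By symmetry, every valley meets $S_1$, and $d\le0$ near each point of $S_1$.

\medskip\noindent\textbf{Step 2: Near each of its zeros, $d$ is affine with nonzero slope.}
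Near a zero outside $S_1\cup S_2$, the function $d$ is both convex and concave. Near a zero $z\in S_2$ it is non-negative, and it is also concave (if $z\notin S_1$) or non-positive (if $z\in S_1$). Either way it vanishes identically near $z$, and likewise for a zero in $S_1$. So $d$ is affine near every zero. The zeros with slope $0$ then form an open and closed subset of $(0,\infty)$, which is empty because $d\not\equiv0$.

It follows that $\sgn d(rx)=\sgn d(x)$ for every safe $r$: if just one of $d(x),d(rx)$ vanished, their product would change sign at $x$. Thus multiplication by a safe number maps hills onto hills.

\medskip\noindent\textbf{Step 3: If $r\ne1$ is safe, then $d(rx)=c\,d(x)$ for a constant $c>0$.}
Let $I=(u,v)$ be a hill. Distinct safe numbers map $I$ to distinct hills, since $I\ne(0,\infty)$, and distinct hills are disjoint. In particular $I\cap rI=\varnothing$, so $0<u<v<\infty$.

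Take any $s\in I\cap S_2$ and any $s'\in rI\cap S_2$; both exist by Step~1. The hills $(s'/s)I$ and $rI$ share the point $s'$, so $s'=rs$. Since the choices were arbitrary, $I\cap S_2=\{s\}$ and $rI\cap S_2=\{rs\}$. Hills miss $S_1$ by Step~1. Hence $d(x)$ and $d(rx)$ are both affine on $[u,s]$ and on $[s,v]$, and both vanish at $u$ and $v$. Their quotient is therefore constant on $I$.

By symmetry, $d(rx)/d(x)$ is also constant on each valley. By Step~2, it is constant on a punctured neighbourhood of each zero. It thus extends to a locally constant function on $(0,\infty)$, so it equals a single constant $c>0$.

\medskip
To finish, suppose that some $r\neq1$ is safe. The functions $|d(rx)|$ and $|d(x)|$ have the same finite, positive supremum, so $c=1$. Then $d(x)=d(r^nx)$ for all $n\in\mathbb Z$, and letting $r^n\to0$ gives $d\equiv0$, a contradiction.
\end{proof}

\section{Conclusion and Future Directions}

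The necessity of total ordering comes down to the fact that a nonzero difference of hockey-stick curves cannot be proportional to a rescaling of itself. A quantitative form of this fact might give lower bounds on the amount by which the natural filter exceeds its budget. On the side of upper bounds, we have not optimized the constants in Theorem~\ref{thm:upper}, and we retain the term $\eps+1$ from \cite{RHL26}. Our argument does not decide whether the filter is $(O(\eps),O(\delta))$-DP as $\eps\to0$.

\begin{thebibliography}{WRRW23}

\bibitem[Bla53]{Bla53}
D.~Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.} 24, 1953.

\bibitem[dlP99]{dlP99}
V.~H. de~la Pe\~na. A general class of exponential inequalities for martingales and ratios. \emph{Ann. Probab.} 27, 1999.

\bibitem[DMNS06]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.

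\bibitem[DRS22]{DRS22}
J.~Dong, A.~Roth, and W.~J. Su. Gaussian differential privacy. \emph{J. R. Stat. Soc. B} 84, 2022.

\bibitem[FZ21]{FZ21}
V.~Feldman and T.~Zrnic. Individual privacy accounting via a R\'enyi filter. \emph{NeurIPS}, 2021.

\bibitem[HJ74]{HJ74}
J.~Hoffmann-J{\o}rgensen. Sums of independent Banach space valued random variables. \emph{Studia Math.} 52, 1974.

\bibitem[KOV15]{KOV15}
P.~Kairouz, S.~Oh, and P.~Viswanath. The composition theorem for differential privacy. \emph{ICML}, 2015.

\bibitem[KTH23]{KTH23}
A.~Koskela, M.~Tobaben, and A.~Honkela. Individual privacy accounting with Gaussian differential privacy. \emph{ICLR}, 2023.

\bibitem[L\'ec21]{Lec21}
M.~L\'ecuyer. Practical privacy filters and odometers with R\'enyi differential privacy and applications to differentially private deep learning. arXiv:2103.01379, 2021.

\bibitem[RHL$^+$26]{RHL26}
M.~Regehr, B.~Hu, E.~Leeman, P.~Manurangsi, P.~Tholoniat, and M.~L\'ecuyer. Privacy filters are captured by residues: A characterization of free natural filters and the cost of adaptivity. arXiv:2602.15815, version dated November 9, 2026.

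\bibitem[RRUV16]{RRUV16}
R.~Rogers, A.~Roth, J.~Ullman, and S.~Vadhan. Privacy odometers and filters: Pay-as-you-go composition. \emph{NeurIPS}, 2016.

\bibitem[SMM19]{SMM19}
D.~Sommer, S.~Meiser, and E.~Mohammadi. Privacy loss classes: The central limit theorem in differential privacy. \emph{PoPETs}, 2019.

\bibitem[ST22]{ST22}
A.~Smith and A.~Thakurta. Fully adaptive composition for Gaussian differential privacy. arXiv preprint, 2022.

\bibitem[TKRH26]{TKRH26}
L.~Tran, A.~Koskela, O.~R\"ais\"a, and A.~Honkela. $f$-Differential privacy filters: Validity and approximate solutions. arXiv:2602.06756, 2026.

\bibitem[WRRW23]{WRRW23}
J.~Whitehouse, A.~Ramdas, R.~Rogers, and Z.~S. Wu. Fully adaptive composition in differential privacy. \emph{ICML}, 2023.

\bibitem[ZDW22]{ZDW22}
Y.~Zhu, J.~Dong, and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. \emph{AISTATS}, 2022.

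\end{thebibliography}

\appendix
\section{The Number of Rounds is Optimal}\label{app:sharp}

This appendix is not used in the proofs above. It shows that $2k-2$ cannot be lowered in Theorem~\ref{thm:main}(ii), even under the hypothesis of \cite{RHL26}. For $k=2$ this is clear, since a one-round filter is always free.

\begin{proposition}
For every finite $k\ge2$ there is a family $\cL$ such that $\cL^{<k}$ has two incomparable non-degenerate members, yet $\Nat^{2k-3}_{\cL,B}$ is free for every $B$.
\end{proposition}

\begin{proof}
Let $m:=k-1$ and
\[
p(w):=\prod_{j=1}^{4m}(w+j),\qquad
\tilde p(w):=p(w)+\eta\,(1-w^{4m-2})(w-1)(w-e^{-1}).
\]
Fix $\eta\in(0,1)$ so small that $\tilde p$ also has $4m$ negative roots. Then $\tilde p=p_1\cdots p_m$ and $p=p_{m+1}\cdots p_{2m}$ for quartics $p_i$ with positive coefficients. Choose rationally independent $\ell_1,\dots,\ell_{2m-1}$ close to $1$, and define $\ell_{2m}>0$ by $\sum_{i\le m}\ell_i=\sum_{i>m}\ell_i$. Every integer relation among the $\ell_i$ is a multiple of this one.

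For small $\theta>0$, let $A_i$ be the PLD whose masses at $0,\dots,4$ are the coefficients of $w^0,\dots,w^4$ in $\theta^{\ell_i}p_i$, with the remaining mass at $\infty$. Set
\[
\cL:=\{\Id,A_1,\dots,A_{2m}\},\quad L_1:=A_1\oplus\dots\oplus A_m,\quad L_2:=A_{m+1}\oplus\dots\oplus A_{2m}.
\]
For a convolution $C$ of some $A_i$'s, call the sum $\ell$ of their $\ell_i$'s its \emph{level}, and let $\sum_jc_jw^j$ be the product of their $p_i$'s. Then
\begin{equation}\label{eq:level}
1-h_C(x)=\theta^{\ell}\sum_jc_j\min\{1,xe^{-j}\}.
\end{equation}
With the coefficients of $(w-1)(w-e^{-1})$, the sum in \eqref{eq:level} is negative on $(1,e^2)$ and zero elsewhere. By linearity, $d:=h_{L_1}-h_{L_2}$ is positive exactly when $\log x\in(0,2)$, and negative exactly when $\log x\in(4m-2,4m)$. So the non-degenerate PLDs $L_1,L_2\in\cL^{<k}$ are incomparable.

By Lemma~\ref{lem:exchange}, it remains to check \eqref{eq:exchange} for $\cC\subseteq\cL^{<2k-3}$, the finite set of convolutions of at most $2m-2$ queries. On this set, the sum in \eqref{eq:level} lies between two positive multiples of $\min\{1,x\}$ that do not depend on $\theta$. For small $\theta$, higher levels therefore dominate lower ones, and only the top level of $\cC$ matters.

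If that level has one member, we are done. Otherwise, by the choice of the $\ell_i$, it consists of $F\oplus L_1$ and $F\oplus L_2$, where $F$ is a convolution of at most $m-2$ queries. The difference of their curves is $\E_{Z\sim F}\,d(xe^{-Z})$. It can be positive only if $\log x<2+4(m-2)=4m-6$, and negative only if $\log x>4m-2$. Every $A\in\cL$ has $\supp A\subseteq[0,4]$. So for each $x$, one of the two curves is at least the other at all points $xe^{-z}$ with $z\in\supp A\cup\{\infty\}$, which gives \eqref{eq:exchange}.
\end{proof}

\end{document}
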